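\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cC}{\mathcal C}
\newcommand{\cA}{\mathcal A}
\newcommand{\tO}{\widetilde O}
\newcommand{\ind}{\mathbf 1}
\title{Spherical maxima of isotropic frames\\and extremality of the cube in high dimensions}
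\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Let $n$ exceed an absolute constant, let $S$ be a compact set of unit
vectors in $\R^n$ that carries an isotropic measure, and let $\theta$ be
uniform on the sphere. We prove that $\max_{u\in S}|\ip{\theta}{u}|$
stochastically dominates $\max_j|\theta_j|$. Equality at one nontrivial
threshold forces $S$ to be an orthonormal basis up to signs. Hence, in
these dimensions, the cube maximizes every rotation-invariant measure among
origin-symmetric convex bodies in John position. For Lebesgue measure this
is Ball's volume ratio theorem, and for Gaussian measures it is the theorem
of Schechtman and Schmuckenschl\"ager. We show that, in high dimensions,
the comparison behind both holds on each centered sphere separately.
\end{abstract}

\section{Introduction and main results}

Let $\theta$ be uniformly distributed on $S^{n-1}$, with law $\sigma$, and
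let $g$ be a standard Gaussian vector in $\R^n$. For a nonempty compact
$S\subset S^{n-1}$ put
\[
 \norm{x}_S=\max_{u\in S}|\ip{x}{u}|.
\]
As in \cite{Paatur}, $S$ is \emph{admissible} if it supports a positive
measure $\mu$ with $\int uu^{\mathsf T}\,d\mu(u)=I_n$. A \emph{cross} is a
set $\{\pm q_1,\ldots,\pm q_n\}$ with $q_1,\ldots,q_n$ orthonormal.
Schechtman and Schmuckenschl\"ager \cite{SS} deduced from the
Brascamp--Lieb inequality that every admissible set satisfies
\begin{equation}\label{eq:gaussian}
 \Prob\{\norm{g}_S\le t\}\le\Prob\{\norm{g}_\infty\le t\}\qquad(t>0).
\end{equation}
This compares $\norm{\theta}_S$ and $\norm{\theta}_\infty$ after both have
been multiplied by the independent radius $|g|$. Our main result removes
the radius in high dimensions.

\begin{theorem}[Spherical domination]\label{thm:main}
There is an absolute constant $n_0$ such that, for $n\ge n_0$, every
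admissible $S\subset S^{n-1}$ satisfies
\begin{equation}\label{eq:main}
 \sigma\{\norm{\theta}_S\le r\}\le\sigma\{\norm{\theta}_\infty\le r\}
 \qquad(r>0).
\end{equation}
For each $r\in(n^{-1/2},1)$, equality holds if and only if $S\cup-S$ is a
cross.
\end{theorem}

For the other values of $r$, both sides are $0$ or both are $1$.
Geometrically, equal caps centered at the points of a symmetric admissible
set cover at least as much of the sphere as caps of the same radius
centered at a cross, whatever that radius is.

A convex body is in \emph{John position} if the Euclidean unit ball
$B_2^n$ is its inscribed ellipsoid of largest volume. Write
$B_\infty^n=[-1,1]^n$.

\begin{theorem}[Rotation-invariant measures]\label{thm:measures}
Let $n\ge n_0$, and let $K\subset\R^n$ be an origin-symmetric convex body
in John position. Then
\[
 \nu(K)\le\nu(B_\infty^n)
\]
for every $\sigma$-finite rotation-invariant Borel measure $\nu$ on $\R^n$.
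\end{theorem}

Thus, for $n\ge n_0$, Ball's inequality $|K|\le2^n$ \cite{Ball} holds
separately inside and outside every centered ball:
\[
 |K\cap\rho B_2^n|\le|B_\infty^n\cap\rho B_2^n|,\qquad
 |K\setminus\rho B_2^n|\le|B_\infty^n\setminus\rho B_2^n|\qquad(\rho>0).
\]
The theorem also covers all rotation-invariant log-concave measures, and
hyperbolic volume in a Klein model of any radius. The constant $n_0$ is
not computed, and we assert nothing for $n<n_0$.

The Brascamp--Lieb inequality proves Theorem~\ref{thm:measures} for the
densities $e^{-a|x|^2/2}$, $a\in\R$, and so for their mixtures. These
mixtures are log-convex in $|x|^2$ and cannot isolate a ball or a shell.
The difficulty is therefore that an excess on one sphere could be paid for
by losses on nearby spheres. We show that a frame which matches the cube on
one nontrivial sphere must be close to a cross. For small spheres this
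follows from a second moment bound and a flux inequality. For large spheres
it follows from a heat flow that carries a window in the variable $|x|^2$.
Near a cross, the frame splits into $n$ clusters. Their spread removes a
first-order amount from the sphere, while the displacement of their centers
adds only a second-order amount.

\subsection{Relation to earlier work}

The starting point is Paatur's linear stability theorem for the Gaussian
width of admissible sets \cite{Paatur}. From it we take the second-order
control of cluster centers, and the idea of setting this against a
first-order gain. That theorem concerns an expectation in a fixed
dimension. Here the comparison is made at each threshold on the sphere,
and its constants must not depend on the dimension.

Stability for Ball's inequalities was studied by B\"or\"oczky and Hug
\cite{BH} and by B\"or\"oczky, Fodor, and Hug \cite{BFH}, using Barthe's
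transport proof \cite{Barthe}. We use the same transport map. The constants
in those papers decay faster than exponentially in $n$, whereas we can
afford only a small power of $n$. Our heat flow modifies the monotonicity
proof of the Brascamp--Lieb inequality \cite{CLL,BCCT}.

The upper extremal problem, for a prescribed number of unit vectors, has
recently passed through similar stages. Mulgund proved a smoothed
comparison with the regular simplex \cite{Mulgund1} and then removed the
smoothing \cite{Mulgund2}. The spherical form is proved in \cite{Caps}.
Those results bound the maximum from above. Theorem~\ref{thm:main} bounds
it from below under isotropy, for any number of vectors. The general plan
of passing from a generating function to its individual coefficients by
stability has a precedent in extremal graph theory \cite{DJPR}. We know of
no earlier proof of Theorem~\ref{thm:measures} even for Lebesgue measure
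restricted to an arbitrary centered ball.

\section{Radial densities and slices of the cube}\label{sec:prelim}

Throughout, $n$ is sufficiently large and $L=\log n$. The letters $c,C$
denote positive absolute constants, and $\tO(t)$ is a quantity of absolute
value at most $CL^Ct$. A family of random variables $\zeta$ is
\emph{subexponential} if $\E e^{c|\zeta|}\le C$. We write $\phi_V$ for the
$N(0,V)$ density and $\phi=\phi_1$.

Until Section~\ref{sec:proof} we fix at most $n^2$ unit vectors $u_i$ and
weights $d_i>0$ with $\sum_id_iu_iu_i^{\mathsf T}=I_n$. The indices $i,i'$
always refer to this frame, and we abbreviate $x_i=\ip{x}{u_i}$. The
indices $j,l$ refer to orthonormal coordinates. Put
$\rho_{ii'}=\ip{u_i}{u_{i'}}$, so that $\sum_{i'}d_{i'}\rho_{ii'}^2=1$.
The \emph{defect} of the frame is
\begin{equation}\label{eq:defect}
 \cE=\sum_{i,i'}d_id_{i'}\rho_{ii'}^2(1-\rho_{ii'}^2)
    =n-\sum_{i,i'}d_id_{i'}\rho_{ii'}^4 .
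\end{equation}
It vanishes exactly when $\{\pm u_i\}$ is a cross.

Let $K=\{x:\max_i|x_i|\le1\}$, and let $F$ and $G=G_n$ be the densities of
$|x|^2$ under Lebesgue measure on $K$ and on $B_\infty^n$. With
$\omega_n=|S^{n-1}|/2$,
\begin{equation}\label{eq:FG}
 F(s)=\omega_ns^{n/2-1}\sigma\{\sqrt s\,\theta\in K\},\qquad
 G_n(s)=\omega_ns^{n/2-1}\Sigma_n(s),
\end{equation}
where $\Sigma_n(s)=\sigma\{\sqrt s\,\theta\in B_\infty^n\}$. Both functions
are continuous, and they agree on $(0,1]$. Our aim is to prove that $F<G$
on $(1,n)$ when $\cE>0$.

For a random variable $\xi$ with density $f$, put
$U_f(x)=\prod_if(x_i)^{d_i}$. The geometric Brascamp--Lieb inequality
\cite{Ball,Barthe} says that
\begin{equation}\label{eq:BL}
 \int_{\R^n}U_f(x)\prod_ih_i(x_i)^{d_i}\,dx\le\prod_i\bigl(\E h_i(\xi)\bigr)^{d_i}
 \qquad(h_i\ge0).
\end{equation}
In particular $\int U_f\le1$. This integral is unchanged when $\xi$ is
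rescaled. Call a set \emph{negligible} for $U_f$ if its $U_f$-mass is at
most $Ce^{-cL^2}$. If $\chi(\xi)/M$ is subexponential, then \eqref{eq:BL}
and Chernoff's bound give, outside a negligible set,
\begin{equation}\label{eq:concentration}
 \Bigl|\sum_id_i\chi(x_i)-n\E\chi(\xi)\Bigr|\le ML\sqrt n .
\end{equation}

For $a\in\R$, let $\xi$ have density
$f_a(x)=Z_a^{-1}e^{-ax^2/2}\ind_{\{|x|\le1\}}$, and put
\[
 m=\E\xi^2,\qquad \varsigma^2=\Var\xi^2,\qquad \ell=1-m,\qquad b=m^{-1/2}.
\]
Then $dm/da=-\varsigma^2/2$, and integration by parts gives
$1-am=2f_a(1)$. As $a\to+\infty$, $\sqrt a\,\xi$ tends to a standard normal
variable. As $a\to-\infty$, $|a|(1-|\xi|)$ tends to a standard exponential
variable. The explicit densities show that, uniformly in $a$,
\[
 \varsigma\asymp m\ell,\qquad f_a(1)\le C/\ell,\qquad \sup f_a\le Cb/\ell,
\]
and that $(\xi^2-m)/\varsigma$ is subexponential. The densities of the
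latter variables are bounded in $L^{3/2}$ and relatively compact in $L^1$.
For $a\le2$ we also have $m\ge c$, $|a|\ell\le C$, and $f_a(1)\ge c/\ell$,
and $(1-|\xi|)/\ell$ is subexponential.

For $0<s<n$, define $a(s)$ by $nm=s$. The corresponding parameters are
\[
 b=\sqrt{n/s},\qquad \ell=1-s/n.
\]
Let $Y$ be uniform on the \emph{slice} $B_\infty^n\cap\sqrt s\,S^{n-1}$.
Given the absolute values of its coordinates, their signs are independent
and uniform. The density of $|Y_1|$ at $x\in[0,1]$ is
$2G_{n-1}(s-x^2)/G_n(s)$. Denote its value at $x=1$ by $\kappa=\kappa(s)$.

\begin{lemma}[Slices]\label{lem:slices}
\leavevmode
\begin{enumerate}
\item For every $a$, the density $P_{n,a}(s)=Z_a^{-n}e^{-as/2}G_n(s)$
satisfies
\[
 \varsigma\sqrt n\,P_{n,a}(nm+z\varsigma\sqrt n)=\phi(z)+O(n^{-1/2})
\]
uniformly in $a$ and $z$. For $|z|\le L$ the left side is at most
$Ce^{-z^2/2}$.
\item The density of $|Y_1|$ is at most $Cf_{a(s)}\le Cb/\ell$. Moreover,
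$\E Y_1^4\le Cb^{-4}$ and $\kappa\le Cf_{a(s)}(1)\le C/\ell$.
\item $s(\log\Sigma_n)'(s)=-n\kappa/2$ and $|(\log G_n)'(s)|\le Cb^2/\ell$.
\item If $s\ge4/3$, then $\kappa\ell\ge ce^{-Cb^2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
$P_{n,a}$ is the density of a sum of $n$ independent copies of $\xi^2$. The
characteristic functions of $(\xi^2-m)/\varsigma$ are bounded in $L^3$ by
the Hausdorff--Young inequality. By compactness their moduli are uniformly
smaller than $1$ outside any neighborhood of zero. The Fourier proof of the
local limit theorem \cite[Chapter VII]{Petrov} is therefore uniform in $a$.
For the upper bound, take $\lambda=z/(\varsigma\sqrt n)$ and
$s=nm+z\varsigma\sqrt n$ in
\[
 P_{n,a}(s)=P_{n,a-2\lambda}(s)\,e^{-z^2}\bigl(\E e^{\lambda(\xi^2-m)}\bigr)^n .
\]
The last factor is $\exp(z^2/2+O(L^3/\sqrt n))$, and the change of
parameter changes $\varsigma$ by a bounded factor. This proves (1).

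With $a=a(s)$, the density of $|Y_1|$ is
$2f_a(x)P_{n-1,a}(s-x^2)/P_{n,a}(s)$. Hence (1) gives (2). It also gives
$\kappa\ge c/\ell$ when $s\ge n/2$, since then $\varsigma\asymp\ell$.
The density of $\norm{Y}_\infty$ at $1$ is $n\kappa$, which is the identity
in (3). The bound in (3) follows from (2). Finally,
$\Sigma_n(s)\le\Sigma_{n-1}(s-1)$, so $\kappa$ is at least the
unconditioned density of $\sqrt s\,\theta_1$ at $1$. That density is at
least $c(1-1/s)^{n/2}$, which proves (4) for $s\le n/2$.
\end{proof}

The next lemma is the analogue for slices of Eaton's inequality for random
signs \cite{Eaton}.

\begin{lemma}[Schur concavity]\label{lem:schur}
Let $t\ge0$, $0<\epsilon^2\le1/2$, and let $\alpha$ be a unit vector with
$\max_j\alpha_j^2\le1-\epsilon^2$. Then
\[
 \E\bigl(|\ip{Y}{\alpha}|-t\bigr)_+^3\ge
 \E\bigl(|\sqrt{1-\epsilon^2}\,Y_1+\epsilon Y_2|-t\bigr)_+^3 .
\]
\end{lemma}

\begin{proof}
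Put $h(x)=(|x|-t)_+^3$. It suffices to show that $\E h(\ip{Y}{\alpha})$ is
Schur concave in $(\alpha_j^2)$. Let $(\alpha_1,\alpha_2)$ have fixed
length and polar angle $\pi/4-\beta$, where $0\le\beta\le\pi/4$. Given the
other coordinates, the polar angle of $(Y_1,Y_2)$ is uniform on four arcs
of some half-length $\delta\le\pi/4$ centered on the diagonals. The
conditional expectation is thus proportional to
$\int_{\beta-\delta}^{\beta+\delta}H$, where
\[
 H(\gamma)=\Psi(\cos^2\gamma)+\Psi(\sin^2\gamma),\qquad
 \Psi(v)=h(y+R\sqrt v)+h(y-R\sqrt v),
\]
and $y,R$ do not depend on $\beta$. Since $h''$ is convex,
$\Psi'(v)=\frac12R^2\int_{-1}^1h''(y+zR\sqrt v)\,dz$ is nondecreasing.
Therefore $H(\gamma)$ is a nonincreasing function of the distance from
$\gamma$ to $\frac\pi2\mathbb Z$. It follows that
$H(\beta+\delta)\le H(\beta-\delta)$, so the integral is nonincreasing in
$\beta$.
\end{proof}

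\section{The defect and the Brascamp--Lieb deficit}\label{sec:transport}

Let $f$ be an even probability density that is positive and $C^1$ on an
open interval and vanishes almost everywhere outside it. Let $T$ be the
increasing map that transports $f$ to $\phi$, so $f=\phi(T)T'$. For a
family of numbers $z=(z_i)$ put
\[
 Q(z)=\sum_id_iz_i^2-\Bigl|\sum_id_iz_iu_i\Bigr|^2
     =\min_{v\in\R^n}\sum_id_i(z_i-\ip{v}{u_i})^2 .
\]
We write $Q(\chi(x))$ for $Q((\chi(x_i))_i)$. Barthe's map
$\Theta(x)=\sum_id_iT(x_i)u_i$ has the positive definite derivative
$A=\sum_id_it_iu_iu_i^{\mathsf T}$, where $t_i=T'(x_i)$, so it is injective.
Set
\[
 \cD(x)=\tfrac12Q(T(x))+\log\det A-\sum_id_i\log t_i .
\]
Then $U_fe^{\cD}=(2\pi)^{-n/2}e^{-|\Theta|^2/2}\det A$, and hence
\begin{equation}\label{eq:transport}
 \int U_f\,e^{\cD}\,h(\Theta)\le\E h(g)\qquad(h\ge0).
\end{equation}
If $(\lambda_j,v_j)$ are the eigenvalues and orthonormal eigenvectors of
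$A$, isotropy gives
\begin{equation}\label{eq:spectral}
 \log\det A-\sum_id_i\log t_i
 =\sum_{i,j}d_i\ip{u_i}{v_j}^2
   \Bigl(\frac{t_i}{\lambda_j}-1-\log\frac{t_i}{\lambda_j}\Bigr).
\end{equation}
Every term is nonnegative. In particular,
\begin{equation}\label{eq:residual}
 \sum_id_i\bigl(T(x_i)-\ip{\Theta(x)}{u_i}\bigr)^2=Q(T(x))\le2\cD(x).
\end{equation}

Let $h_0(t)=t/(1+t)$ and $\varphi=h_0\circ T'\circ T^{-1}$. This is an even
function with values in $(0,1)$. From $T''/T'=f'/f+TT'$ we get
\begin{equation}\label{eq:phi-prime}
 |\varphi'(y)|\le|y|+|(f'/f)(T^{-1}y)|.
\end{equation}
Let $\mathrm v(f)$ be the variance of $\varphi$ under $N(0,1)$.

\begin{lemma}[Stability]\label{lem:stability}
If $|f'/f|\le L^2$ wherever $|T|\le L+1$, then
\[
 \int U_f\le\exp\bigl(-cL^{-4}\,\mathrm v(f)\,\cE\bigr)+Ce^{-cL^2}.
\]
\end{lemma}

\begin{proof}
Put $\cC(z)=\sum_{i,i'}d_id_{i'}\rho_{ii'}^2(z_i-z_{i'})^2\le4\sum_id_iz_i^2$.
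The bracket in \eqref{eq:spectral} is at least
$c\min\{1,\log^2(t_i/\lambda_j)\}\ge c(h_0(t_i)-h_0(\lambda_j))^2$.
So the vectors $r_i=(h_0(A)-h_0(t_i))u_i$ satisfy
$\sum_id_i|r_i|^2\le C\cD$. Since
\[
 (h_0(t_i)-h_0(t_{i'}))\rho_{ii'}=\ip{u_i}{r_{i'}}-\ip{r_i}{u_{i'}},
\]
we obtain $\cC((h_0(t_i))_i)\le C\cD$.

Let $\varphi_L(y)=\varphi(\min\{|y|,L+1\})$, which is $2L^2$-Lipschitz. If
$|y|\le L$, then $|\varphi(y')-\varphi_L(y)|\le2L^2|y'-y|$ for every $y'$,
because $0<\varphi<1$. Define $\mathcal G(y)=cL^{-4}\cC((\varphi_L(y_i))_i)$
on $\R^n$. For small $c$, $\sqrt{\mathcal G}$ is $1$-Lipschitz, and
\eqref{eq:residual} gives $\mathcal G(\Theta)\le\cD$ whenever
$\max_i|\ip{\Theta}{u_i}|\le L$. There are at most $n^2$ vectors, so
\eqref{eq:transport} yields
\[
 \int U_f\le\E e^{-\mathcal G(g)}+2n^2e^{-L^2/2}.
\]

Let $g'$ have density proportional to $e^{-\mathcal G}$ with respect to the
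law of $g$. Then $-\log\E e^{-\mathcal G(g)}$ is the sum of
$\E\mathcal G(g')$ and the relative entropy of $g'$. By Talagrand's
inequality \cite{Talagrand}, this entropy is at least $\frac12\E|g-g'|^2$
for some coupling. The Lipschitz bound now gives
$-\log\E e^{-\mathcal G(g)}\ge\frac13\E\mathcal G(g)$. The Hermite
expansion of the even function $\varphi_L$ shows that
$\E(\varphi_L(g_i)-\varphi_L(g_{i'}))^2\ge2(1-\rho_{ii'}^2)\Var\varphi_L$.
Thus $\E\mathcal G(g)\ge cL^{-4}\cE\Var\varphi_L$. Finally
$\Var\varphi_L\ge\mathrm v(f)-Ce^{-L^2/2}$ and $\cE\le n$.
\end{proof}

\begin{lemma}\label{lem:Q}
Suppose that $\cE\le n^{1/4}$. If $\chi$ is odd, with supremum norm and
total variation at most $M$, then $Q(\chi(x))\le CM^2n^{3/4}$ outside a set
that is negligible for $U_f$.
\end{lemma}

\begin{proof}
Take $M=1$. Average $\chi\circ T^{-1}$ over intervals of radius $n^{-1/4}$
to get an odd $n^{1/4}$-Lipschitz function $\chi_1$ with
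$\E(\chi(\xi)-\chi_1(T\xi))^2\le Cn^{-1/4}$. By \eqref{eq:residual},
\[
 Q(\chi(x))\le3\sum_id_i\bigl(\chi(x_i)-\chi_1(T(x_i))\bigr)^2
   +6\sqrt n\,\cD+3Q(\chi_1(\Theta)).
\]
Outside a negligible set, the first term is at most $Cn^{3/4}$ by
\eqref{eq:concentration}, and $\cD\le L^2$ by \eqref{eq:transport}. If
$c_k$ are the normalized Hermite coefficients of $\chi_1$, then
\[
 \E Q(\chi_1(g))=\sum_{k\text{ odd}}c_k^2\sum_{i,i'}d_id_{i'}
   (\rho_{ii'}^2-\rho_{ii'}^{k+1})\le\cE\sum_kkc_k^2\le\sqrt n\,\cE .
\]
The function $\sqrt{Q(\chi_1(\cdot))}$ is $n^{1/4}$-Lipschitz. Gaussian
concentration and \eqref{eq:transport} therefore bound the last term.
\end{proof}

\section{Comparison near a cross}\label{sec:local}

\subsection{Clusters}

The last step of the next proof is the cluster-center argument of
\cite{Paatur}. We first arrange that every cluster has mass exactly one.

\begin{lemma}[Clusters]\label{lem:clusters}
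\leavevmode
\begin{enumerate}
\item For any $v_1,\ldots,v_n\in\R^n$ we have
$\cE\le4\sum_id_i\min_{j,\pm}|u_i\pm v_j|^2$.
\item Suppose $\cE\le c$. After replacing some $u_i$ by $-u_i$, the measure
$\sum_id_i\delta_{u_i}$ is a sum of probability measures
$\mu_1,\ldots,\mu_n$ with the following property. For some $H\succeq0$ the
vectors $e_j=e^H\int u\,d\mu_j$ are orthonormal, and
\[
 \tr H+\sum_j\int|u-e_j|^2\,d\mu_j\le C\cE .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), let $I_j$ be the indices whose minimum is attained at $j$, with
ties broken arbitrarily. Let $\hat v_j$ be a unit vector with
$v_j\in\R\hat v_j$, and put $D_j=\sum_{i\in I_j}d_i\ip{u_i}{\hat v_j}^4$.
Then
\[
 n-\cE\ge\sum_j\Bigl|\sum_{i\in I_j}d_iu_i^{\otimes4}\Bigr|^2
 \ge\sum_jD_j^2\ge2\sum_jD_j-n .
\]
Now use $\ip{u_i}{\hat v_j}^4\ge1-2|u_i\pm v_j|^2$.

For (2), use the metric $\mathrm d(i,i')=(1-\rho_{ii'}^2)^{1/2}$ on lines.
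Write $\cE=\sum_id_i\cE_i$, where
$\cE_i=\sum_{i'}d_{i'}\rho_{ii'}^2\mathrm d(i,i')^2$. Call $i$ good if
$\cE_i\le10^{-3}$. The bad indices have total weight at most $10^3\cE$.
For good $i$, the indices at distance greater than $1/10$ contribute at
most $1/10$ to $\sum_{i'}d_{i'}\rho_{ii'}^2=1$. So the ball of radius
$1/10$ about $i$ has weight at least $9/10$. Two good indices cannot be at
a distance in $(1/5,2/5]$, since the ball about one would contribute at
least $\frac9{10}\cdot\frac34$ to the sum for the other. Therefore
$\mathrm d\le1/5$ is an equivalence relation on the good indices.

Let $I_1,\ldots,I_k$ be its classes and $w_j\ge1/2$ their weights. For
$i\in I_j$,
\[
 1\le w_j+25\cE_i+\sum_{i'\text{ bad}}d_{i'}\rho_{ii'}^2 .
\]
Summing with weights $d_i$ gives $\sum_j(1-w_j)_+\le C\cE<1$, so $k\le n$.
By averaging, each class contains a vector $o_j$ such that, after changes
of sign, $\sum_j\sum_{i\in I_j}d_i|u_i-o_j|^2\le C\cE$. If $k<n$, a unit
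vector $x$ orthogonal to all $o_j$ would satisfy
$1=\sum_id_ix_i^2\le C\cE$. Hence $k=n$.

Start $\mu_j$ from $\min\{1,1/w_j\}\sum_{i\in I_j}d_i\delta_{u_i}$, and
distribute the remaining mass $\sum_j(1-w_j)_+$ so that each $\mu_j$ has
mass one. Let $\bar u_j$ be the means of these measures and $B$ the sum of
their covariance matrices. Then $\tr B\le C\cE$ and
$\sum_j\bar u_j\bar u_j^{\mathsf T}=I_n-B$. Take $H=-\frac12\log(I_n-B)$.
The $n$ vectors $e_j=e^H\bar u_j$ satisfy $\sum_je_je_j^{\mathsf T}=I_n$,
so they are orthonormal, and $\sum_j|\bar u_j-e_j|^2\le\tr H^2$.
\end{proof}

\subsection{The local estimate}

\begin{proposition}[Local estimate]\label{prop:local}
There is $c_0>0$ such that $F(s)<G(s)$ whenever $4/3\le s<n$ and
$0<\cE\le c_0\ell b^{-13}$.
\end{proposition}

\begin{proof}
Use the basis $e_j$ of Lemma~\ref{lem:clusters} as coordinates, and put
$\eta=C\cE\ge\tr H$. Let $\alpha_i=e^Hu_i$, so that
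$1\le|\alpha_i|\le e^\eta$ and each $e_j$ is an average of the $\alpha_i$.
On the sphere $|y|^2=s$ define, for $0\le t\le1$,
\[
 \lambda_t(y)=|e^{tH}y|/|y|,\qquad
 w_t(y)=e^{t\tr H}\lambda_t(y)^{-n}\le2,\qquad
 q(y)=\ip{(e^{2H}-I_n)y}{y}.
\]
The map $y\mapsto e^{tH}y/\lambda_t(y)$ of this sphere has Jacobian $w_t$.
At $t=1$ the image of $y$ lies in $K$ exactly when
$\max_i|\ip{y}{\alpha_i}|\le\lambda_1(y)$, which implies
$\norm{y}_\infty^2\le\lambda_1^2=1+q/s$. Let $Y'$ be uniform on the whole
sphere, and $Y$ on the slice. Then
\begin{equation}\label{eq:three}
 \frac{F(s)}{G(s)}\le\E w_1(Y)
 +\frac{2\Prob\{1<\norm{Y'}_\infty^2\le1+q(Y')/s\}}{\Sigma_n(s)}
 -\E\bigl[w_1(Y);\max_i|\ip{Y}{\alpha_i}|>\lambda_1(Y)\bigr].
\end{equation}
The form $q$ is positive semidefinite with trace at most $3\eta$.
Diagonalize it and apply Jensen's and Hoeffding's inequalities to the
signs. For either random vector, conditionally on absolute values of the
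coordinates that are at most $2$, this gives
\begin{equation}\label{eq:q-tail}
 \Prob\{q\ge t\}\le2e^{-ct/\eta}.
\end{equation}

\emph{The first two terms.} The maps above form the flow of the field
$Z(y)=Hy-\ip{Hy}{y}y/s$, so $\partial_tw_t=\operatorname{div}(w_tZ)$. The
divergence theorem on the slice gives
\[
 \E w_1(Y)-1=\kappa\int_0^1\sum_j\E\bigl[w_tY_jZ_j(Y)\bigm||Y_j|=1\bigr]\,dt .
\]
On this facet $Y_jZ_j\le H_{jj}+Y_j\sum_{l\ne j}H_{jl}Y_l$. Reversing the
sign of $Y_j$ reverses the last term and changes $w_t$ by at most
$4b^2|\sum_{l\ne j}(e^{2tH})_{jl}Y_l|$. By the Cauchy--Schwarz inequality,
the $j$th summand is at most $2H_{jj}+Cb^2|He_j|^2$. Hence
$\E w_1(Y)\le1+C\kappa\eta$.

Next let $\Xi(t)=\Prob\{\norm{Y'}_\infty^2\le1+t/s\}=\Sigma_n(s')$, where
$s'=s/(1+t/s)\in[s-t,s]$. Lemma~\ref{lem:slices}(3), in dimensions $n$ and
$n-1$, gives
\[
 \Xi'(t)=\frac{n}{s+t}\,\frac{G_{n-1}(s'-1)}{\omega_n(s')^{n/2-1}}
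 \le b^2\kappa\,\Sigma_n(s)\,e^{Cb^2t/\ell}\qquad(0\le t\le3\eta s).
\]
Since $q\le3\eta s$, integration against \eqref{eq:q-tail} bounds the
second term of \eqref{eq:three} by $Cb^2\kappa\eta$.

By \eqref{eq:q-tail} and Lemma~\ref{lem:slices}(4), the event
$q(Y)>\eta^{3/4}$ has probability at most $\kappa\eta$. Outside it,
$w_1\ge1/2$ and $\lambda_1\le1+\vartheta$, where $\vartheta=\eta^{3/4}/s$.
Consequently
\begin{equation}\label{eq:loss}
 \frac{F(s)}{G(s)}\le1+Cb^2\kappa\cE-\frac\Pi2,\qquad
 \Pi=\Prob\Bigl\{\max_i|\ip{Y}{\alpha_i}|>1+\vartheta\Bigr\}.
\end{equation}

\emph{One vector near an axis.} Let $h\le c\ell/b^2$. By
Lemma~\ref{lem:slices}(3), the density of $|Y_j|$ is comparable to $\kappa$
on $[1-h,1]$. Given such a value of $|Y_j|$, the other coordinates are
uniform on a slice in dimension $n-1$ whose parameters are comparable to
$b$ and $\ell$. For $v\perp e_j$, the conditional second and fourth moments
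of $\ip{Y}{v}$ are thus at least $c|v|^2b^{-2}$ and at most $C|v|^4b^{-4}$.
By the Paley--Zygmund inequality and symmetry, there is a small $c_1>0$
such that $\sgn(Y_j)\ip{Y}{v}\ge c_1|v|/b$ with conditional probability at
least $c$.

Put $\epsilon_*=c_1/(2b)$. Suppose that $\alpha=(1+\beta)e_j+v$ satisfies
$|\alpha|\ge1$ and $\epsilon=|\alpha-e_j|\le\epsilon_*$. Then
$\beta\ge-\epsilon^2/2$, and so $\beta+c_1|v|/b\ge c_1\epsilon/(4b)$. Thus
\begin{equation}\label{eq:one}
 \Prob\Bigl\{|Y_j|>1-h,\ |\ip{Y}{\alpha}|>1+\frac{c_1\epsilon}{4b}-2h\Bigr\}
 \ge c\kappa h .
\end{equation}

\emph{Case 1: every $\alpha_i$ is within $\epsilon_*$ of some $\pm e_j$.}
Let $\epsilon_j$ be the largest such distance for the axis $j$. By
isotropy, the indices near one axis have weight at most $2$. Since $e^{-H}$
is a contraction, Lemma~\ref{lem:clusters}(1) with $v_j=e^{-H}e_j$ gives
$\cE\le8\sum_j\epsilon_j^2$. Therefore
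\[
 \sum_j\Bigl(\frac{c_1\epsilon_j}{4b}-\vartheta\Bigr)_+
 \ge\frac{c\sqrt\cE}{b}-b^2\eta^{3/4}\ge\frac{c\sqrt\cE}{2b}.
\]
Choose $h_j\ge0$ with $2h_j\le(c_1\epsilon_j/(4b)-\vartheta)_+$ and with
sum $h=c_2\min\{\sqrt\cE/b,\ell/b^2\}$, where $c_2$ is small. By
Lemma~\ref{lem:slices}(2), for $j\ne l$ the event
$\{|Y_j|>1-h_j,\ |Y_l|>1-h_l\}$ has probability at most
$C\kappa h_jh_lb/\ell$. Bonferroni's inequality and \eqref{eq:one} give
\[
 \Pi\ge c\kappa h-C\kappa h^2b/\ell\ge c'\kappa\min\{\sqrt\cE/b,\ \ell/b^2\}.
\]

\emph{Case 2: some $\alpha_i$ is farther than $\epsilon_*$ from every
$\pm e_j$.} Then $\alpha=\alpha_i/|\alpha_i|$ satisfies the hypothesis of
Lemma~\ref{lem:schur} with $\epsilon=\epsilon_*/4$. Apply \eqref{eq:one} to
$\sqrt{1-\epsilon^2}\,e_1+\epsilon e_2$ with $h=c\ell/b^2$. This gives
\[
 \E\bigl(|\ip{Y}{\alpha}|-1-\vartheta\bigr)_+^3\ge c\kappa\ell b^{-8}.
\]
By Hoeffding's inequality, the left side is at most $t^3\Pi+Ce^{-t^2/4}$
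for every $t>0$. Take $t=Cb$ and use Lemma~\ref{lem:slices}(4). We obtain
$\Pi\ge c\kappa\ell b^{-11}$.

In both cases the right side of \eqref{eq:loss} is less than $1$ when
$c_0$ is small enough.
\end{proof}

\section{Small spheres}\label{sec:small}

In this section and the next we show that equality or excess on one sphere
forces the bound on $\cE$ required in Proposition~\ref{prop:local}.

\subsection{The second moment range}

\begin{proposition}\label{prop:second}
Suppose that $1<s\le n/(100L)$ and $F(s)\ge G(s)$. Then
$\cE\le e^{-b^2/32}$. If $s\le4/3$, then $\cE=0$.
\end{proposition}

\begin{proof}
Put $r=s^{-1/2}$. Let $p$ be the measure of $\{|\ip{\theta}{u_i}|>r\}$, and
let $p_{ii'}$ be the measure of the intersection of two such sets. Their
union has measure at most $1-\Sigma_n(s)\le np$. By the Cauchy--Schwarz
inequality it has measure at least $(np)^2/\sum d_id_{i'}p_{ii'}$. Hence
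\begin{equation}\label{eq:pairs}
 \sum_{i,i'}d_id_{i'}p_{ii'}\ge np .
\end{equation}
A substitution in the density of $\theta_1$ gives, for $\lambda\ge1$,
\[
 \sigma\{\theta_1>\lambda r\}\le\lambda e^{-(n-3)r^2(\lambda^2-1)/2}\,\frac p2
 \le e^{-b^2(\lambda^2-1)/4}\,\frac p2 .
\]
If the centers of two caps at height $r$ have inner product $\rho>-1$,
their intersection lies in a cap at height $\lambda r$ with
$\lambda^2=2/(1+\rho)$. Therefore
\[
 p_{ii'}\le p\bigl(e^{-b^2(1-|\rho_{ii'}|)/8}+e^{-b^2/8}\bigr)
 \le p\bigl(\rho_{ii'}^4+2e^{-b^2/16}\bigr),
\]
as one sees by separating $|\rho_{ii'}|\ge1/2$ from $|\rho_{ii'}|<1/2$.
Now \eqref{eq:defect} and \eqref{eq:pairs} give
$\cE\le2n^2e^{-b^2/16}\le e^{-b^2/32}$. If $s\le4/3$, caps with
$\rho\le1/2$ are disjoint. Then $p_{ii'}\le p\rho_{ii'}^4$, and $\cE=0$.
\end{proof}

\subsection{A flux inequality}

Fix $a>0$ and define
\[
 k(x)=e^{ax^2/2}\int_0^x(m-y^2)e^{-ay^2/2}\,dy\qquad(|x|\le1).
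\]
This function is odd, nonnegative on $[0,1]$, and zero at $1$. It satisfies
$k'=axk+m-x^2$ and $\E[\xi k(\xi)]=\varsigma^2/2$. Let $\E_s$ be the
average over $K\cap\sqrt s\,S^{n-1}$, and put
$J(s)=F(s)\,\E_s\sum_id_ix_ik(x_i)$, with $J(s)=0$ if $F(s)=0$.

\begin{lemma}[Flux]\label{lem:flux}
If $w$ is smooth, nonincreasing, and compactly supported on $[0,\infty)$,
then
\[
 \int_0^\infty\bigl[w\cdot(aJ+(nm-s)F)+2w'J\bigr]\,ds\ge0 .
\]
Equality holds for the cube.
\end{lemma}

\begin{proof}
The integral equals
$\sum_id_i\int_K\partial_{u_i}[w(|x|^2)k(x_i)]\,dx$. Let $V_i(y,t)$ be the
$(n-1)$-dimensional volume of $\{x\in K:x_i=y,\ |x|^2-y^2\le t\}$. The
$i$th integral is
\[
 \int_0^\infty\int_{-1}^1V_i(y,t)\,
   \partial_y\bigl[-w'(t+y^2)k(y)\bigr]\,dy\,dt .
\]
The intersection of $K$ with a cylinder about $\R u_i$ is symmetric and
convex. By Brunn's theorem, $V_i(\cdot,t)$ is even and nonincreasing on
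$[0,1]$. For the cube it is constant. The bracket is odd, nonnegative on
$[0,1]$, and zero at $0$ and $1$. Integration by parts in $y$ finishes the
proof.
\end{proof}

\begin{proposition}\label{prop:flux}
Suppose that $s_0\ge n/(100L)$ and $a(s_0)\ge2$. If $F\le G$ on $(0,s_0]$
and $F(s_0)=G(s_0)$, then $\cE\le n^{-1/5}$.
\end{proposition}

\begin{proof}
Choose $a>a(s_0)$ so that $s_0=nm+L\varsigma\sqrt n$. In this proof
$m,\varsigma,\xi$, and $k$ refer to this $a$. We have $2\le a\le101L$ and
$\varsigma\asymp m\asymp1/a$. Put
\[
 p=e^{-a/2}\ge n^{-51},\qquad z=\frac{s-nm}{\varsigma\sqrt n},\qquad
 W=\{s:|z|\le L\},\qquad D=G-F.
\]
The interval $W$ has relative length $\tO(n^{-1/2})$, and
$a(s)=a+\tO(n^{-1/2})$ on it. By Lemma~\ref{lem:slices}, $\kappa=\tO(p)$ on
$W$, and $\log\Sigma_n$ varies there by $\tO(\sqrt n\,p)$. Let
$\Gamma=Z_a^{-n}\int_{|x|^2\in W}e^{-a|x|^2/2}\,dx$. The density $P_{n,a}$
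has mass at least $1-Ce^{-cL^2}$ on $W$, so
\begin{equation}\label{eq:Gamma}
 \Gamma\,\Sigma_n(s)\ge\exp(-\tO(\sqrt n\,p))\qquad(s\in W).
\end{equation}

We first estimate $J$ on $W$. Write $xk(x)=x^2/a-\chi(x)$, where
\[
 \chi(x)=\frac{1-am}{a}\,xe^{ax^2/2}\int_0^xe^{-ay^2/2}\,dy .
\]
Since $1-am=2f_a(1)$, both $\chi$ and $\chi'$ are $\tO(p)e^{ax^2/2}$ on
$[-1,1]$. Hence $\chi=\tO(1)$ and $\E\chi(\xi)^2=\tO(p)$. Fix $s\in W$ and
$\lambda=\pm n^{-1/4}$, and put
\[
 h=e^{\lambda\chi}\ind_{[-1,1]},\qquad
 h^*(x)=\sup_{s'\in W}h\bigl(x\sqrt{s/s'}\bigr).
\]
These bounds give
$Z_a^{-1}\int_\R h^*e^{-ax^2/2}\le\exp(\lambda\E\chi+\tO(n^{-1/2}p))$.
Apply the Brascamp--Lieb inequality to $h^*e^{-ax^2/2}$, and retain only
the region $|x|^2\in W$. In polar coordinates this yields
\[
 \Gamma\,\Sigma_n(s)\,\frac{F(s)}{G(s)}\,
 \E_s\exp\Bigl(\lambda\sum_id_i\chi(x_i)-\lambda n\E\chi\Bigr)
 \le\exp(\tO(\sqrt n\,p)).
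\]
Use \eqref{eq:Gamma}, Jensen's inequality, and $F\log(G/F)\le D$. We get
\[
 F(s)\Bigl|\E_s\sum_id_i\chi(x_i)-n\E\chi\Bigr|
 \le n^{1/4}D(s)+\tO(n^{3/4}p)G(s).
\]
The same bound, with $D=0$, holds for the cube. Let $J_0$ be the function
$J$ of the cube, and put $R=2(J_0-J)/(n\varsigma^2)$. Since
$s/a-n\E\chi=n\varsigma^2/2+\tO(\sqrt n)$ on $W$, we conclude that
\begin{equation}\label{eq:R}
 |R-D|\le n^{-1/4}D+\epsilon G\quad\text{on }W,\qquad
 \epsilon=\tO(n^{-1/4}p).
\end{equation}

We now test the flux inequality against a solution of Stein's equation.
Let $\beta=1-n^{-1/4}$. Put $\zeta(z)=1/L$ for $z\le-L$, and continue
$\zeta$ to $[-L,L]$ by
\[
 \beta\zeta'-z\zeta=1 .
\]
An integrating factor gives $0<\zeta\le Ce^{z^2/2}$. We have
$\zeta'(-L)=0$, and $\beta\zeta''=\zeta>0$ at every zero of $\zeta'$. Thus
$\zeta$ is nondecreasing, and the equation gives $\zeta'\le4L\zeta$. It
follows that $w(s)=e^{-as/2}\zeta(z)\ind_{\{s\le s_0\}}$ is nonincreasing.
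The functions $F$ and $J$ are continuous, so Lemma~\ref{lem:flux} applies
to $w$ by approximation. Subtracting it from the equality for the cube
gives
\[
 \int_0^{s_0}e^{-as/2}\bigl(-z\zeta D+\zeta'R\bigr)\,ds
 \le\varsigma\sqrt n\,\zeta(L)\,e^{-as_0/2}R(s_0).
\]
By \eqref{eq:R} and $D\ge0$, the bracket is at least $D-\epsilon\zeta'G$.
Also $R(s_0)\le\epsilon G(s_0)$. Lemma~\ref{lem:slices}(1) gives
$\varsigma\sqrt n\,\zeta P_{n,a}\le C$ on $W$. Therefore
$Z_a^{-n}\int_0^{s_0}e^{-as/2}D\,ds\le CL^2\epsilon$. Beyond $s_0$ we use
$D\le G$, and obtain
\[
 \int U_{f_a}\ge1-\tO(n^{-1/4}p).
\]

Finally, apply Lemma~\ref{lem:stability} to the density $f$ of
$\sqrt a\,\xi$, for which $|f'/f|\le\sqrt a$. Here $T'=f/\phi(T)$ is at
most $2$ when $|T|\le1/2$, and at least $e^2$ when $T^2\ge a+4$. Thus
$\mathrm v(f)\ge cp/\sqrt a$, and $\cE=\tO(n^{-1/4})$.
\end{proof}

\section{Large spheres}\label{sec:large}

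When $a$ is negative, the weight $e^{-as/2}$ increases and
Lemma~\ref{lem:flux} no longer applies. We use the heat flow instead.

\begin{proposition}\label{prop:large}
If $a(s)\le2$ and $F(s)\ge G(s)$, then $\cE\le\ell n^{-c}$.
\end{proposition}

We assume these hypotheses throughout the section, and put $a=a(s)$.

\subsection{One-dimensional estimates}

Rescale so that $\xi$ has density $f(x)=\ell f_a(\ell x)$ on
$|x|\le1/\ell$. Then $f$ and $|f'/f|$ are bounded by $C$, $f\ge c$ near the
endpoints, and $1/\ell-|\xi|$ is subexponential. The function
$\psi_0(x)=\ell x^2-m/\ell$ is $2$-Lipschitz on this interval. The variable
$\psi_0(\xi)$ is centered and subexponential, with variance
$v_\infty=\varsigma^2/\ell^2\asymp1$. Let $\xi_\tau$ be the sum of $\xi$
and an independent $N(0,\tau)$ variable, and let $f^\tau$ be its density.
Put
\[
 \psi_\tau(y)=\E[\psi_0(\xi)\mid\xi_\tau=y],\qquad
 v(\tau)=v_\infty-\E\psi_\tau(\xi_\tau)^2,\qquad \beta_\tau=(\log f^\tau)'.
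\]
Both $f^\tau$ and $\psi_\tau f^\tau$ solve the heat equation. Hence
\begin{equation}\label{eq:psi}
 \partial_\tau\psi_\tau=\tfrac12\psi_\tau''+\beta_\tau\psi_\tau',\qquad
 v'(\tau)=\E\psi_\tau'(\xi_\tau)^2 .
\end{equation}

\begin{lemma}\label{lem:psi}
Uniformly in $a\le2$ and $\tau>0$,
\[
 |\psi_\tau'|\le C(1+\tau),\qquad |\psi_\tau''|\le C(\tau^{-1/2}+\tau),
 \qquad\E\psi_\tau(\xi_\tau)^2\le C\tau^{-1/4}.
\]
There is an absolute $\tau_*>0$ such that, for $0<\tau\le2\tau_*$,
\[
 \E(\psi_\tau'(\xi_\tau)-2\ell\xi_\tau)^2\le C\tau^{1/4},\qquad v'(\tau)\ge c.
\]
Both $f$ and $f^{\tau_*}$ satisfy the hypothesis of
Lemma~\ref{lem:stability}, with $\mathrm v\ge c$.
\end{lemma}

\begin{proof}
Suppose first that $\tau\le c/\ell$. Given $\xi_\tau=y$, the variable $\xi$
is a Gaussian of mean $y/(1+a\ell^2\tau)$ and variance
$\tau/(1+a\ell^2\tau)\le2\tau$, restricted to an interval. Its absolute
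central moments of order $k=2,3$ are at most $C\tau^{k/2}$. For
$\tau>c/\ell$ they are at most $(2/\ell)^k\le C\tau^k$. Now
$\tau\psi_\tau'$ is the conditional covariance of $\psi_0(\xi)$ and $\xi$,
and $\tau^2\psi_\tau''$ is the conditional third cumulant of
$(\psi_0(\xi),\xi,\xi)$. This proves the first two bounds.

Since $\psi_\tau$ is even,
$\E\psi_\tau^2=\E[\psi_0(|\xi|)\psi_\tau(|\xi|+\sqrt\tau Z)]$ with $Z$ an
independent standard normal. Replacing the second $|\xi|$ by an independent
copy makes this expectation zero. It changes the joint law of the two
factors by at most $C\tau^{-1/2}$ in total variation. The factors have
bounded fourth moments, and the third bound follows.

For small $\tau$ and $|y|\le1/\ell-\tau^{1/4}$, the mean of the conditional
Gaussian is $y+O(\tau)$, at least $c\tau^{-1/4}$ standard deviations from
the endpoints. So $\psi_\tau'(y)=2\ell y+O(\tau)$. The remaining values of
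$y$ have probability at most $C\tau^{1/4}$, and there
$|\psi_\tau'-2\ell y|\le C+2(|y|-1/\ell)_+$. This gives the mean square
bound. As $\E(2\ell\xi_\tau)^2\ge4m\ge c$, it also gives $v'\ge c$ if
$\tau_*$ is small.

The formula for the conditional law shows that
$|\beta_{\tau_*}(y)|\le C+C(|y|-1/\ell)_+$. The transport map of
$f^{\tau_*}$ satisfies $|y|\le1/\ell+\sqrt{\tau_*}\,|T(y)|$. Thus both
densities satisfy the hypothesis of Lemma~\ref{lem:stability}, and
\eqref{eq:phi-prime} gives $|\varphi'(y)|\le C(1+|y|)$ for both. It remains
to see that $\varphi$ is uniformly nonconstant. For $f$, we have
$\varphi(0)\le1-c$ and $\varphi(y)\to1$ uniformly as $y\to\infty$. For
$f^{\tau_*}$ and $a\to-\infty$, we have $\varphi(0)\to0$, while
$\varphi(1)\ge c$ because $T^{-1}(1)=1/\ell+O(1)$. On a compact range of
$a$, $\mathrm v(f^{\tau_*})$ is continuous, and it is positive because
$f^{\tau_*}$ is not Gaussian.
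\end{proof}

\subsection{A heat flow with a radial window}

Write $U_\tau=U_{f^\tau}$ and $M_\tau(x)=\sum_id_i\psi_\tau(x_i)$. By
isotropy, $M_0(x)=(|\ell x|^2-s)/\ell$. The density of $M_0$ under $U_0$ at
a point $t$ is $\ell Z_a^{-n}e^{-a(s+\ell t)/2}F(s+\ell t)$. The last
factor of $F$ in \eqref{eq:FG} is nonincreasing. So our hypothesis and
Lemma~\ref{lem:slices}(1) bound this density below by
$(1-Cn^{-1/2})\phi_{nv_\infty}(0)$ for $-n^{-1/2}\le t\le0$. With
$t_0=-n^{-1/2}/2$, it follows that
\begin{equation}\label{eq:initial}
 \int U_0\,\phi_{n^{-2}}(M_0-t_0)\ge(1-Cn^{-1/2})\,\phi_{nv_\infty}(0).
\end{equation}
It also follows that $\int U_0\ge c/n$. Lemma~\ref{lem:stability} then
gives $\cE\le CL^5$, so Lemma~\ref{lem:Q} is available.

\begin{lemma}[Almost monotonicity]\label{lem:flow}
Let $\tau_0\in\{0,\tau_*\}$, $\tau_1=n^{1/100}$, and $t\in\R$. Put
\[
 V(\tau)=n^{-2}+n(v(\tau)-v(\tau_0)),\qquad
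 \cA(\tau)=\int U_\tau\,\phi_{V(\tau)}(M_\tau-t).
\]
For $\tau_0\le\tau\le\tau'\le\tau_1$,
\[
 \cA(\tau)\le\cA(\tau')+n^{-1/2-c},\qquad
 \cA(\tau)\le\phi_{n(v_\infty-v(\tau_0))}(t)+n^{-1/2-c}.
\]
\end{lemma}

\begin{proof}
Omit $\tau$ from the notation, put $N=M-t$ and $\Phi=\phi_V(N)$, and let
$Q(\cdot,\cdot)$ be the bilinear form of $Q$. A direct computation with
\eqref{eq:psi} gives
\[
 \frac{(\partial_\tau-\frac12\Delta)(U\Phi)}{U\Phi}
 =\frac12Q(\beta)-\frac NVQ(\beta,\psi')
  +\frac12\Bigl(\frac{N^2}{V^2}-\frac1V\Bigr)\bigl(nv'-|\nabla M|^2\bigr).
\]
Here $|\nabla M|^2=\sum_id_i\psi'(x_i)^2-Q(\psi')$. For $\tau>0$, the
function $U\Phi$ and its derivatives have Gaussian decay. Completing the
square in the first two terms and integrating, we find
\begin{equation}\label{eq:A-prime}
 \cA'\ge-\int U\Phi\,\frac{1+N^2/V}{V}\,E,\qquad
 E=Q(\psi')+\Bigl|\sum_id_i\psi'(x_i)^2-nv'\Bigr| .
\end{equation}

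Put $\gamma=1/100$. Outside a set that is negligible for $U_\tau$, we claim
that $E\le e(\tau)$, where
\[
 e(\tau)=Cn^{1-\gamma/4}\quad(\tau\le n^{-\gamma}),\qquad
 e(\tau)=Cn^{3/4+4\gamma}\quad(n^{-\gamma}<\tau\le n^\gamma).
\]
The second part of $E$ is covered by \eqref{eq:concentration}. For
$\tau\le n^{-\gamma}$, use $Q(\psi')\le\sum_id_i(\psi'(x_i)-2\ell x_i)^2$.
The summand is subexponential under $f^\tau$, so Lemma~\ref{lem:psi} and
\eqref{eq:concentration} apply. For larger $\tau$, let $\chi$ equal $\psi'$
on $\{||y|-1/\ell|\le n^\gamma\}$ and zero elsewhere. It is odd, and its
supremum and total variation are at most $Cn^{2\gamma}$. Lemma~\ref{lem:Q}
bounds $Q(\chi)$. The difference $\psi'-\chi$ is bounded by $Cn^\gamma$ and
is nonzero with $f^\tau$-probability at most $Ce^{-cn^\gamma}$. So
\eqref{eq:concentration} bounds $Q(\psi'-\chi)$, and the claim follows.

We have $E\le n^2$ and $V\ge n^{-2}$ everywhere. The negligible set and the
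set where $N^2>L^2V$ therefore contribute at most $Ce^{-cL^2}$ to
\eqref{eq:A-prime}. Thus $\cA'\ge-2L^2(e/V)\cA-Ce^{-cL^2}$.
Lemma~\ref{lem:psi} gives $V\ge n^{-2}+cn\min\{\tau-\tau_0,1\}$, so
$L^2\int_{\tau_0}^{\tau_1}e/V\le n^{-c}$. Gr\"onwall's inequality, together
with Fatou's lemma at $\tau=0$, yields
\begin{equation}\label{eq:gronwall}
 \cA(\tau)\le(1+n^{-c})\cA(\tau')+Ce^{-cL^2}.
\end{equation}

At time $\tau_1$ we have $V=n(v_\infty-v(\tau_0))+O(n^{1-\gamma/4})\asymp n$.
The variable $\psi_{\tau_1}(\xi_{\tau_1})$ is centered and subexponential,
with variance at most $Cn^{-\gamma/4}$. For
$\lambda=\pm n^{\gamma/8-1/2}$, \eqref{eq:BL} gives
$\int Ue^{\lambda M}\le C$. Hence $\int U|M|\le Cn^{1/2-\gamma/8}$. Since
$\phi_V$ is $(C/n)$-Lipschitz and $\int U\le1$, the second assertion holds
at $\tau_1$. Both assertions now follow from \eqref{eq:gronwall}.
\end{proof}

We use the lemma twice. Put $v_*=v(\tau_*)$, so that
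$v_*\asymp v_\infty-v_*\asymp1$, and let
\[
 \pi(t)=\int U_{\tau_*}\phi_{n^{-2}}(M_{\tau_*}-t),\qquad
 \pi_0=\phi_{n(v_\infty-v_*)} .
\]
With $\tau_0=\tau_*$, the lemma gives $\pi\le\pi_0+n^{-1/2-c}$ everywhere.
With $\tau_0=0$, the lemma and \eqref{eq:initial} give
\[
 \int\pi(t)\phi_{nv_*}(t-t_0)\,dt\ge\phi_{nv_\infty}(0)-Cn^{-1/2-c}
 \ge\int\pi_0(t)\phi_{nv_*}(t-t_0)\,dt-Cn^{-1/2-c}.
\]
So the nonnegative function $\pi_0+n^{-1/2-c}-\pi$ has integral at most
$Cn^{-1/2-c}$ against $\phi_{nv_*}(t-t_0)$. For small $c'$, this kernel is
at least $n^{-1/2-c/2}$ on $|t|\le\sqrt{c'nL}$. The mass of $\pi_0$ outside
that interval is at most a negative power of $n$. Since
$\int\pi=\int U_{\tau_*}$, Lemma~\ref{lem:stability} applies. For an
absolute $c_3>0$ and $\delta=n^{-c_3}$, we obtain
\begin{equation}\label{eq:delta}
 \int U_{\tau_*}\ge1-\delta,\qquad\cE\le\delta .
\end{equation}
This proves Proposition~\ref{prop:large} when $\ell\ge\sqrt\delta$.

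\subsection{Spheres passing near the vertices}

It remains to treat $\ell<\sqrt\delta$. We show that \eqref{eq:delta} then
implies $\cE\le C\ell\delta$.

Return to the original scale. Let $f_*$ be the density of
$\ell\xi_{\tau_*}$, with transport maps $T$ and $\Theta$. Under $f_*$, the
function $r(x)=||x|-1|/\ell$ is subexponential. On any set where $r$ is
bounded by an absolute constant, $T'\ge f_*\ge c/\ell$. Let $X$ have
density proportional to $U_{f_*}$, and put $Z=\Theta(X)$. By
\eqref{eq:transport} and \eqref{eq:delta}, the law of $Z$ is at most
$(1-\delta)^{-1}$ times the Gaussian law, and $\E\cD(X)\le2\delta$. By
\eqref{eq:BL} and Jensen's inequality,
\begin{equation}\label{eq:X}
 \E\ip{X}{v}^2\le C|v|^2,\qquad \sum_id_i\E(r(X_i)-L^2)_+\le C\delta .
\end{equation}

\emph{Comparison with random signs.} Take $\mu_j$, $e_j$, and $H$ from
Lemma~\ref{lem:clusters}. Put $\varepsilon_j=\sgn\ip{X}{e_j}$ and
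\[
 \omega=\sum_j\mu_j\{u:\varepsilon_j\ip{X}{u}\le0\}.
\]
A vector counted here has $|\ip{X}{u}|\le1/2$ or $|\ip{X}{u-e_j}|\ge1/2$.
So \eqref{eq:X} gives $\E\omega\le C\delta$. Fix a sign pattern
$\varepsilon^0$. Apply \eqref{eq:BL} to the frame split into the atoms of
the $\mu_j$, with the function equal to $1$ where $\varepsilon_j^0x>0$ and
to $n^{-2}$ elsewhere. This gives
\[
 \Prob\{\varepsilon=\varepsilon^0,\ \omega\le\sqrt\delta\}
 \le(1-\delta)^{-1}n^{2\sqrt\delta}\,2^{-n}(1+n^{-2})^n=(1+o(1))2^{-n}.
\]
Thus $\varepsilon$ is within $o(1)$ of the uniform law in total variation.
By isotropy,
\[
 \Bigl|X-e^{-H}\varepsilon-\sum_id_i(X_i-\sgn X_i)u_i\Bigr|\le2\omega .
\]
Under $f_*$, the function $(x-\sgn x)/\ell$ is symmetric and
subexponential. By \eqref{eq:BL}, the inner product of the last sum with
any $v$ has mean absolute value at most $C\ell|v|$. Consequently
\begin{equation}\label{eq:signs}
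 \ip{X-\varepsilon}{v}\longrightarrow0\quad\text{in probability, uniformly
 over unit vectors }v .
\end{equation}

\emph{Comparison within a cell.} Assign each $u_i$ to a nearest $\pm e_j$,
and change its sign so that this vector is $e_j$. Each of the $n$ cells has
weight at least $1/2$. For $i$ in the cell $j$ put
\[
 \gamma_i=|u_i-e_j|^2+\E\bigl(T(X_i)-\ip{Z}{e_j}\bigr)^2+\E(r(X_i)-L^2)_+ .
\]
Lemma~\ref{lem:clusters}, \eqref{eq:residual}, and \eqref{eq:X} give
$\sum_id_i\gamma_i\le C\delta$. Let $o_j$ be the vector of the cell with
the smallest $\gamma_i$. That value is at most $C\delta$. Hence
$|o_j-e_j|=o(1)$, and $T(\ip{X}{o_j})$ is asymptotically standard normal.
Since $T$ is increasing, the law of $\ip{X}{o_j}$ is within $o(1)$ of $f_*$
in Kolmogorov distance.

Fix $u=u_i$ in the cell $j$, and put $o=o_j$ and $t=|u-o|$. For uniform
signs $\varepsilon$, the variable
$P=\ip{\varepsilon}{u-o}\ip{\varepsilon}{u+o}$ satisfies $\E P^4\le Ct^4$
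by Khintchine's inequality. Also $\E P^2$ is twice the sum of the squared
off-diagonal entries of $uu^{\mathsf T}-oo^{\mathsf T}$. If $t$ is below a
small absolute constant, row $j$ alone contributes at least $ct^2$.
Otherwise
\[
 \E P^2=2\Bigl(1-\sum_l\ip{u}{e_l}^4\Bigr)+o(1)\ge|u-e_j|^2+o(1)\ge ct^2 .
\]
Now apply the Paley--Zygmund inequality, \eqref{eq:signs}, and
\eqref{eq:X}. With probability at least $c$,
\[
 \bigl||\ip{X}{u}|-|\ip{X}{o}|\bigr|\ge ct\qquad\text{and}\qquad
 r(\ip{X}{o})\le C .
\]
On this event $|T(\ip{X}{u})-T(\ip{X}{o})|\ge c\min\{1,t/\ell\}$ and
$r(\ip{X}{u})\ge ct/\ell-C$. By the choice of $o$, the first inequality
gives $\gamma_i\ge c\min\{1,t^2/\ell^2\}$. The second gives
$\gamma_i\ge ct/\ell$ when $t\ge CL^2\ell$. Since $L^4\ell\le1$ and
$t\le2$, in all cases $t^2\le C\ell\gamma_i$. Lemma~\ref{lem:clusters}(1)
with $v_j=o_j$ gives $\cE\le C\ell\delta$. This completes the proof of
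Proposition~\ref{prop:large}.\qed

\section{Proof of the main theorems}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
First consider a frame as in Section~\ref{sec:prelim} with $\cE>0$. We
claim that $F<G$ on $(1,n)$.

If $1<s\le n/(100L)$, then $b^2\ge100L$ and
$e^{-b^2/32}\le c_0\ell b^{-13}$. Propositions~\ref{prop:second}
and~\ref{prop:local} show that $F(s)\ge G(s)$ is impossible. Suppose next
that the claim fails at some $s$ with $a(s)\ge2$. By continuity there is a
first $s_0>n/(100L)$ with $F(s_0)=G(s_0)$, and $a(s_0)\ge2$.
Proposition~\ref{prop:flux} gives $\cE\le n^{-1/5}$. At $s_0$ we have
$\ell\ge1/2$ and $b^2\le100L$, so this contradicts
Proposition~\ref{prop:local}. Finally, if $a(s)\le2$, then $b\le C$, and
Propositions~\ref{prop:large} and~\ref{prop:local} again exclude
$F(s)\ge G(s)$. This proves the claim.

Now let $S$ be admissible. By Carath\'eodory's theorem it contains a frame
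of at most $n(n+1)/2$ vectors with positive weights. Let
$r\in(n^{-1/2},1)$ and $s=r^{-2}$. If this frame has $\cE>0$, the claim
gives strict inequality in \eqref{eq:main}. If $\cE=0$, we may assume that
$S\cup-S$ contains the coordinate cross. When it equals this cross, there
is equality. Otherwise take $u\in S$ outside the cross. The point
$(1,t,\ldots,t)$ with $t=\sqrt{(s-1)/(n-1)}\in(0,1)$ lies in the slice. For
small $\epsilon$, therefore, $\sqrt{1-\epsilon^2}\,Y_1+\epsilon Y_2>1$ with
positive probability. By Lemma~\ref{lem:schur}, $|\ip{Y}{u}|>1$ with
positive probability, and the inequality is strict. The other values of
$r$ follow by monotonicity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:measures}]
By John's theorem \cite{John}, the contact set $S=\partial K\cap S^{n-1}$
is admissible. By symmetry, $K\subset\{x:\norm{x}_S\le1\}$. Averaging over
rotations gives
\[
 \nu(K)=\int\sigma\{\theta:|x|\theta\in K\}\,d\nu(x)
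 \le\int\sigma\{\theta:|x|\theta\in B_\infty^n\}\,d\nu(x)=\nu(B_\infty^n).
 \qedhere
\]
\end{proof}

\section{Further questions}

We expect Theorem~\ref{thm:main} to hold in every dimension. Our proof
needs $n$ to be large in the local limit theorem and in the estimates of
Sections~\ref{sec:small} and~\ref{sec:large}. Lemmas~\ref{lem:schur}
and~\ref{lem:flux} are exact in all dimensions, and they may be useful for
this question.

The Gaussian comparison in \cite{Paatur} concerns the one-sided maximum
$\max_{u\in S}\ip{g}{u}$. It is natural to ask whether an orthonormal basis
also gives the stochastically smallest one-sided maximum on the sphere, and
whether the regular simplex does so among sets carrying a centered
isotropic measure. The flux inequality and the local estimate both use
central symmetry, so the present proof gives neither statement.

\begin{thebibliography}{99}

\bibitem{Ball} K.~Ball, Volumes of sections of cubes and related problems,
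in \emph{Geometric Aspects of Functional Analysis (1987--88)}, Lecture
Notes in Math. 1376, Springer, 1989, 251--260.

\bibitem{Barthe} F.~Barthe, On a reverse form of the Brascamp--Lieb
inequality, \emph{Invent. Math.} 134 (1998), 335--361.

\bibitem{BCCT} J.~Bennett, A.~Carbery, M.~Christ, and T.~Tao, The
Brascamp--Lieb inequalities: finiteness, structure and extremals,
\emph{Geom. Funct. Anal.} 17 (2008), 1343--1415.

\bibitem{BFH} K.~J.~B\"or\"oczky, F.~Fodor, and D.~Hug, Strengthened volume
inequalities for $L_p$ zonoids of even isotropic measures,
arXiv:1608.07084.

\bibitem{BH} K.~J.~B\"or\"oczky and D.~Hug, Isotropic measures and stronger
forms of the reverse isoperimetric inequality, arXiv:1410.4697.

\bibitem{CLL} E.~A.~Carlen, E.~H.~Lieb, and M.~Loss, A sharp analog of
Young's inequality on $S^N$ and related entropy inequalities,
\emph{J. Geom. Anal.} 14 (2004), 487--520.

\bibitem{DJPR} E.~Davies, M.~Jenssen, W.~Perkins, and B.~Roberts, Tight
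bounds on the coefficients of partition functions via stability,
\emph{J. Combin. Theory Ser. A} 160 (2018), 1--30.

\bibitem{Eaton} M.~L.~Eaton, A note on symmetric Bernoulli random
variables, \emph{Ann. Math. Statist.} 41 (1970), 1223--1226.

\bibitem{John} F.~John, Extremum problems with inequalities as subsidiary
conditions, in \emph{Studies and Essays Presented to R.~Courant},
Interscience, 1948, 187--204.

\bibitem{Mulgund1} A.~Mulgund, Stochastic domination of Gaussian maxima: a
resolution of the weak simplex conjecture, arXiv:2607.14087.

\bibitem{Mulgund2} A.~Mulgund, Stochastic domination of Gaussian maxima by
the regular simplex, arXiv:2609.28452.

\bibitem{Paatur} C.~Paatur, Linear stability and divisibility gaps for
Gaussian maxima, arXiv:2610.14086.

\bibitem{Petrov} V.~V.~Petrov, \emph{Sums of Independent Random Variables},
Springer, 1975.

\bibitem{SS} G.~Schechtman and M.~Schmuckenschl\"ager, A concentration
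inequality for harmonic measures on the sphere, in \emph{Geometric Aspects
of Functional Analysis (1992--94)}, Oper. Theory Adv. Appl. 77,
Birkh\"auser, 1995, 255--273.

\bibitem{Talagrand} M.~Talagrand, Transportation cost for Gaussian and
other product measures, \emph{Geom. Funct. Anal.} 6 (1996), 587--600.

\bibitem{Caps} \emph{A proof and some consequences of the spherical cap
conjecture}, preprint, arXiv:2612.06442.

\end{thebibliography}
\end{document}
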